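# The Semimartingale Property of Value Functions for Stochastic Hamilton–Jacobi–Bellman Equations with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the value function $V$ of a recursive control problem with random coefficients is a semimartingale at a fixed state, as the stochastic Hamilton–Jacobi–Bellman equation presupposes. The state coefficients are Lipschitz, the costs are locally Lipschitz with polynomial growth, and the jumps have finite variation. We prove that $V(\cdot,x)$ is a semimartingale for almost every $x$ if finitely many controls, combined with bounded real weights of sum one, cancel both $\sigma$ and $\sigma\sigma^\top$. For a compact set $\Sigma$ of constant volatilities, this condition is necessary and sufficient for the property to hold in every problem, of any state dimension, in which $\Sigma$ is available. With a single Brownian motion, it says that every quadric containing $\Sigma$ passes through the origin. The counterexamples come from Ornstein's $L^1$ non-inequality and fail to be semimartingales at every state. One of them is planar and has three volatilities surrounding the origin.

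## 1. Introduction

Dynamic programming for a jump-diffusion with random coefficients leads formally to the backward stochastic Hamilton–Jacobi–Bellman (BSHJB) equation
$$
-dV(t,x)=F(t,x,V,Z,K)\,dt-Z(t,x)\,dW_t-\int_E K(t,e,x)\,\tilde\mu(dt,de),\qquad V(T,x)=h(x). \tag{1.1}
$$
It was introduced by Peng [13] in the Brownian case and extended to jumps by Meng et al. [11]. Whatever the operator $F$ is, (1.1) asserts that $t\mapsto V(t,x)$ is a semimartingale for fixed $x$. The unknowns $Z$ and $K$ are defined through its decomposition.

One line of research obtains this property together with spatial regularity. Sobolev solutions are constructed in [13, 11], and Schauder estimates by Li, Tang and Ye [8], for equations with uncontrolled diffusion coefficient. For general controlled coefficients, the derivation of (1.1) in [11] assumes that the value function is smooth enough.

A second line avoids the issue by asking only the test functions to be semimartingales. Qiu [16] introduced such viscosity solutions, and in [17] proved uniqueness for random, degenerate and controlled diffusion coefficients in the Brownian case. Liang and Meng [9] formulated the notion for jump-diffusions with recursive costs of polynomial growth. In these theories the solution is the single field $V$. The weak solutions of [15], and the weak decomposition used in [17], concern $V$ along controlled trajectories or after integration in $x$.

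The property at a fixed state has been proved directly in special situations. In linear-quadratic problems it is a step towards the Riccati equation; see Tang [18] and Zhang, Dong and Meng [19]. In hedging and portfolio problems it follows from dynamic programming, because the zero strategy freezes the state; see Mania and Tevzadze [10]. It can also fail. If $dX=dW$ and $h(x)=\Psi(x-W_T)$, then $V(t,x)=\Psi(x-W_t)$, which is a semimartingale for all $x$ only if $\Psi$ is a difference of convex functions [2].

This leaves a basic question about the setting of [9]. Suppose that the data are only Lipschitz and that no control freezes the state. *Which sets of available volatilities make the value function a semimartingale?* We have not found this question in the literature.

In this paper we show that the answer is algebraic. Suppose formally that $V$ has drift $\alpha$. Up to terms of lower order, its drift along a trajectory of volatility $\sigma$ is
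$$
q(\sigma)=\alpha+\sigma:DZ+\tfrac12\,\sigma\sigma^\top:D^2V .
$$
Dynamic programming bounds $q(\sigma)$ from below for each available $\sigma$, so each such $q(\sigma)$ should be a measure. The drift at a fixed state is $q(0)$. It is a linear combination of these measures if
$$
\sum_i\lambda_i=1,\qquad \sum_i\lambda_i\sigma_i=0,\qquad \sum_i\lambda_i\sigma_i\sigma_i^\top=0 \tag{1.2}
$$
for some available $\sigma_i$ and some real weights $\lambda_i$. The weights may be negative, so (1.2) is not a statement about relaxed controls.

The paper makes three contributions, all for Lipschitz state coefficients, locally Lipschitz costs of polynomial growth, and jumps of finite variation. First, (1.2) with bounded weights implies that $V(\cdot,x)$ is a semimartingale for almost every $x$ (Theorem 4.2). The volatilities may depend on $(\omega,t,x)$, and we assume no ellipticity, semiconcavity, or monotonicity of the generator. Second, for a compact set of constant volatilities, (1.2) is also necessary for the property to hold in all problems in which that set is available (Theorem 5.4). The counterexample adds one control and $d$ state variables, where $d$ is the dimension of $W$. Third, we treat constant coefficients in a fixed state dimension $n$ (Corollary 5.5). We obtain an exact criterion for convex volatility sets when $d=1$. We also show that, for fixed $d$, the number of generic volatilities needed is $n^2/2+O(n)$. A complete classification in a fixed dimension is not obtained.

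Two known ideas enter the proofs. The first is to mollify a sup-convolution, as Ishii [4] did to pass from viscosity to distributional inequalities. The one-sided bounds that we start from are classical in the Markovian case [7] and appear for random coefficients in [15]. The second is Ornstein's theorem [12] that $L^1$ bounds on some derivatives control, among derivatives of the same order, only their linear combinations. We use it in the one-sided form developed by Conti, Faraco, Maggi and Müller [3] and by Kirchheim and Kristensen [6].

Section 2 describes the control problem, and Section 3 derives a one-step inequality for the value function. Section 4 proves the semimartingale property. Section 5 constructs the counterexamples and gives the characterization. Two analytic lemmas are proved in the appendices.

## 2. Preliminaries and Notation

### 2.1. Probability Space and Driving Processes

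Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $(0,T]\times E$ with compensator $dt\,\nu(de)$, where $E$ is Polish and $\nu$ is $\sigma$-finite. We write $\tilde\mu$ for the compensated measure, $(\mathcal F_t)$ for the augmented filtration of $(W,\mu)$, $\mathcal P$ for the predictable $\sigma$-algebra, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Every square-integrable martingale is a stochastic integral with respect to $W$ and $\tilde\mu$. In particular, martingales do not jump at predictable times.

### 2.2. Notation and Mean Variation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $A:B=\operatorname{Tr}(A^\top B)$. Matrices carry the Frobenius norm, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. Let $\mathbb L_t=\bigcap_{q<\infty}L^q(\mathcal F_t;\mathbb R^n)$.

For a bounded adapted process $Y$ and a partition $\pi=(t_j)$ of $[0,T]$, set
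$$
\operatorname{Var}_\pi(Y)=\sum_j\mathbb E\big|\mathbb E_{t_j}[Y_{t_{j+1}}-Y_{t_j}]\big|,\qquad \operatorname{Var}(Y)=\sup_\pi\operatorname{Var}_\pi(Y).
$$
The quantity $\operatorname{Var}_\pi(Y)$ increases under refinement. If $Y$ is continuous in probability, the supremum is the limit along dyadic partitions.

We use Rao's theorem [14, Chapter III]: a bounded càdlàg adapted process with $\operatorname{Var}(Y)<\infty$ is the sum of a martingale and a predictable process of integrable variation. Expanding $Y_{t_{j+1}}^2-Y_{t_j}^2$ also gives
$$
\sum_j\mathbb E|Y_{t_{j+1}}-Y_{t_j}|^2\le \|Y\|_\infty^2+2\|Y\|_\infty\operatorname{Var}(Y). \tag{2.1}
$$

### 2.3. The Controlled State Equation

Let $U$ be a nonempty compact metric space, and let $\mathcal U$ be the set of predictable $U$-valued processes. For $\xi\in\mathbb L_t$ and $u\in\mathcal U$, the state $X=X^{t,\xi;u}$ solves
$$
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s+\int_E g(s,e,X_{s-},u_s)\,\tilde\mu(ds,de),\qquad X_t=\xi .
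$$

**Assumption 2.1.** The coefficients are jointly measurable, and predictable in $(\omega,t)$. Uniformly in $(\omega,t,u)$:

1. $|b|+|\sigma|\le C\langle x\rangle$, and $b,\sigma$ are Lipschitz in $x$ with constant $C$.
2. $|g|\le\rho(e)\langle x\rangle$, and $g$ is Lipschitz in $x$ with constant $\rho(e)$.
3. $\int_E\rho^q\,d\nu<\infty$ for every $q\ge1$.

### 2.4. The Recursive Cost Functional and the Value Function

**Assumption 2.2.** The generator $f(t,x,u,y,z,k)$, with $k\in L^2(\nu)$, is jointly measurable and predictable in $(\omega,t)$. The terminal cost $h$ is $\mathcal F_T\otimes\mathcal B(\mathbb R^n)$-measurable. For some $p\ge2$, uniformly in the remaining variables:

1. $f$ is Lipschitz in $(y,z,k)$.
2. $|f(t,x,u,0,0,0)|+|h(x)|\le C\langle x\rangle^p$.
3. The increments of $f$ and $h$ between $x$ and $x'$ are at most $C(\langle x\rangle+\langle x'\rangle)^{p-1}|x-x'|$.

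**Remark 2.3.** These assumptions cover the setting of [9], provided that the jump weight $l$ used there is bounded in $L^2(\nu)$. Indeed, a finite $\nu$ with $\int e^\rho d\nu<\infty$ satisfies Assumption 2.1(3). We do not require $f$ to be monotone in $k$.

For $t\le s\le T$ and $\eta\in L^2(\mathcal F_s)$, the backward equation
$$
-dY_r=f(r,X_r,u_r,Y_r,Z_r,K_r)\,dr-Z_r\,dW_r-\int_EK_r(e)\,\tilde\mu(dr,de),\qquad Y_s=\eta,
$$
has a unique square-integrable solution on $[t,s]$; see [1]. Put $G_{t,s}^{t,\xi;u}[\eta]=Y_t$. The cost and the value function are
$$
J(t,\xi;u)=G_{t,T}^{t,\xi;u}[h(X_T)],\qquad V(t,x)=\operatorname*{ess\,inf}_{u\in\mathcal U}J(t,x;u).
$$
Assumptions 2.1 and 2.2 are in force from now on.

## 3. Preliminary Estimates and a One-Step Inequality

Throughout this section, $0\le t<s\le T$ and $\delta=s-t$. Constants do not depend on the control.

### 3.1. A Priori Estimates

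**Lemma 3.1.** Let $\xi,\xi'\in\mathbb L_t$, $X=X^{t,\xi;u}$ and $q\ge2$.

(i) We have $\mathbb E_t\sup_r\langle X_r\rangle^q\le C_q\langle\xi\rangle^q$, and
$$
\mathbb E_t|X_s-\xi|^2\le C\langle\xi\rangle^2\delta,\qquad \big|\mathbb E_t\langle X_s\rangle^q-\langle\xi\rangle^q\big|\le C_q\langle\xi\rangle^q\delta .
$$

(ii) We have
$$
|J(t,\xi;u)|\le C\langle\xi\rangle^p,\qquad |J(t,\xi;u)-J(t,\xi';u)|\le C(\langle\xi\rangle+\langle\xi'\rangle)^{p-1}|\xi-\xi'| .
$$
The field $V(t,\cdot)$ has a version satisfying the same bounds.

(iii) For this version, $V(t,\xi)=\operatorname{ess\,inf}_uJ(t,\xi;u)$. There are controls $u^k$ with $J(t,\xi;u^k)\to V(t,\xi)$ in $L^2$.

*Proof.* Part (i) follows from Itô's formula and Gronwall's lemma. Part (ii) follows from the corresponding stability estimate for $X$ and the conditional $L^2$ estimates for backward equations [1], which do not use comparison.

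Controls can be pasted on events of $\mathcal F_t$. Hence the identity in (iii) holds for simple $\xi$, and it extends to $\mathbb L_t$ by (ii). Pasting also shows that the family of costs is directed downward. A decreasing minimizing sequence converges in $L^2$ by (ii). ∎

**Lemma 3.2.** Let $X=X^{t,x;u}$ and $G=G^{t,x;u}_{t,s}$. Then
$$
V(t,x)\le G[V(s,X_s)]. \tag{3.1}
$$
Moreover, for $\eta\in L^2(\mathcal F_s)$ and $y\in L^2(\mathcal F_t)$,
$$
|G[\eta]-\mathbb E_t\eta|\le C\delta(\langle x\rangle^p+|y|)+C\sqrt\delta\,\big(\mathbb E_t|\eta-y|^2\big)^{1/2}. \tag{3.2}
$$

*Proof.* Choose $u^k$ as in Lemma 3.1(iii) at $(s,X_s)$. Using $u$ up to $s$ and $u^k$ afterwards gives $V(t,x)\le G[J(s,X_s;u^k)]$. Since $G$ is continuous in $L^2$, (3.1) follows.

The a priori estimate for $Y-y$ reads
$$
\mathbb E_t\Big[\sup_r|Y_r-y|^2+\int_t^s\big(|Z_r|^2+\|K_r\|_{L^2(\nu)}^2\big)dr\Big]\le C\,\mathbb E_t|\eta-y|^2+C\delta^2(\langle x\rangle^p+|y|)^2 .
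$$
Now $G[\eta]-\mathbb E_t\eta=\mathbb E_t\int_t^sf\,dr$, and the Cauchy–Schwarz inequality gives (3.2). ∎

**Lemma 3.3.** We have $|V(t,x)-\mathbb E_tV(s,x)|\le C\langle x\rangle^p\sqrt\delta$. Consequently, $V(\cdot,x)$ has a càdlàg version that does not jump at predictable times. In particular, it is continuous in $L^2$.

*Proof.* By Lemma 3.1, $\mathbb E_t|V(s,X_s)-V(s,x)|\le C\langle x\rangle^p\sqrt\delta$. The upper bound on $V(t,x)$ now follows from (3.1) and from (3.2) with $y=0$. For any control, (3.2) also gives
$$
J(t,x;u)=G[J(s,X_s;u)]\ge\mathbb E_tV(s,X_s)-C\langle x\rangle^p\sqrt\delta ,
$$
which proves the lower bound.

On a grid of mesh $\delta$, consider the càdlàg process equal to $\mathbb E_rV(t_{j+1},x)$ for $r\in[t_j,t_{j+1})$ and to $h(x)$ at $T$. At each fixed time it is within $C\langle x\rangle^p\sqrt\delta$ of $V(\cdot,x)$. Its jumps at predictable times obey the same bound. These processes therefore converge uniformly to the required version. ∎

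### 3.2. The One-Step Inequality

An exponential transformation removes the growth of $V$ and the dependence of $f$ on $(z,k)$. Set
$$
S(t,x)=\exp\big(\langle x\rangle^{-p}V(t,x)\big).
$$
By Lemma 3.1, $S$ is bounded above and bounded away from zero. It is Lipschitz in $x$ with a deterministic constant $L$.

**Proposition 3.4.** Let $u\in\mathcal U$ and $N(x)=\int_t^s\sigma(r,x,u_r)\,dW_r$. Then
$$
S(t,x)\le\mathbb E_tS\big(s,x+N(x)\big)+C\langle x\rangle\delta. \tag{3.3}
$$

*Proof.* Write $X=X^{t,x;u}$ and $v=\log S$, and put
$$
\Delta=v(s,X_s)-v(t,x),\qquad R=\langle X_s\rangle^p\langle x\rangle^{-p}-1 .
$$
Lemma 3.1(i), with $q=p$ and $q=2p$, gives $|\mathbb E_tR|+\mathbb E_tR^2\le C\delta$. Both $v$ and $\Delta$ are bounded, and
$$
\langle x\rangle^{-p}\big(V(s,X_s)-V(t,x)\big)=\Delta+R\,v(t,x)+R\Delta .
$$
Thus (3.1), together with (3.2) for $y=V(t,x)$, yields
$$
\mathbb E_t\Delta\ge-C\delta-C\sqrt\delta\,(\mathbb E_t\Delta^2)^{1/2}.
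$$
Since $\Delta$ is bounded, $e^\Delta-1\ge\Delta+c\Delta^2$ for some $c>0$. By Young's inequality, $\mathbb E_te^\Delta\ge1-C\delta$. Hence
$$
S(t,x)\le\mathbb E_tS(s,X_s)+C\delta .
$$

It remains to replace $X_s$ by $x+N(x)$. Their difference is
$$
\int_t^sb\,dr+\int_t^s\big(\sigma(r,X_r,u_r)-\sigma(r,x,u_r)\big)dW_r+\int_t^s\!\!\int_Eg\,d\tilde\mu .
$$
Each term has conditional $L^1$ norm at most $C\langle x\rangle\delta$. For the second term this follows from Lemma 3.1(i), and for the third from $\int\rho\,d\nu<\infty$. The Lipschitz bound on $S$ gives (3.3). ∎

## 4. The Semimartingale Property

### 4.1. The Cancellation Condition

**Definition 4.1.** Let $B\subset\mathbb R^n$ be a Borel set, $c\in\{0,1\}$ and $\Gamma\in\mathbb S^n$. The pair $(c,\Gamma)$ is *reproduced on $B$* if there are controls $u^1,\dots,u^m\in\mathcal U$ and bounded $\mathcal P\otimes\mathcal B(\mathbb R^n)$-measurable real weights $\lambda_i(t,x)$ with the following property. Writing $\sigma_i(t,x)=\sigma(t,x,u^i_t)$, we have, for every $x\in B$ and $dt\otimes d\mathbb P$-a.e.,
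$$
\sum_i\lambda_i=c,\qquad\sum_i\lambda_i\sigma_i=0,\qquad\sum_i\lambda_i\sigma_i\sigma_i^\top=\Gamma. \tag{4.1}
$$
The *cancellation condition* holds on $B$ if $(1,0)$ is reproduced on $B$.

For example, let $n=d=1$, and suppose that three of the volatilities $\sigma_i$ stay a fixed distance apart on a bounded set $B$. Then the condition holds on $B$, with the Lagrange weights $\lambda_i=\prod_{l\ne i}\sigma_l/(\sigma_l-\sigma_i)$.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold.

(i) If the cancellation condition holds on $B$, then
$$
\int_B\langle x\rangle^{-n-p-5}\operatorname{Var}\big(V(\cdot,x)\big)\,dx<\infty .
$$
For almost every $x\in B$, the process $V(\cdot,x)$ is a semimartingale, and
$$
V(t,x)=V(0,x)-A(t,x)+\int_0^tZ(r,x)\,dW_r+\int_0^t\!\!\int_EK(r,e,x)\,\tilde\mu(dr,de). \tag{4.2}
$$
Here $A(\cdot,x)$ is continuous with integrable variation, and both stochastic integrals are square-integrable martingales.

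(ii) If $B$ is open and $(0,\Gamma)$ is reproduced on $B$ for every $\Gamma\in\mathbb S^n$, then $DV(t,\cdot)\in BV_{\rm loc}(B)$ for $dt\otimes d\mathbb P$-a.e. $(t,\omega)$.

The proof occupies the rest of the section. We fix the controls in (4.1). Constants $C$ may depend on $m$ and on the bound for the weights, but not on the parameters $\varepsilon$ and $\delta$ below. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

### 4.2. Regularization

Let $0<\varepsilon\le1$, and let $\varrho_\varepsilon$ be a standard mollifier supported in the ball of radius $\varepsilon$. Define
$$
S_\varepsilon(t,x)=\sup_y\Big\{S(t,y)-\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad\Phi^0=S_\varepsilon*\varrho_\varepsilon,\qquad\Phi=\Phi^0*\varrho_\varepsilon .
$$
The supremum is attained where $|y-x|\le2L\varepsilon$.

The fields $\Phi^0$ and $\Phi$ have the same upper and lower bounds as $S$. They are $L$-Lipschitz in $x$ and lie within $C\varepsilon$ of $S$. Their spatial derivatives of order at most three are bounded by $C_\varepsilon$. By Lemma 3.3 and the uniform Lipschitz bound, these fields and their derivatives are $L^2$-continuous in $t$.

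**Lemma 4.3.** Inequality (3.3) holds with $S$ replaced by $\Phi^0$ or by $\Phi$, with a constant independent of $\varepsilon$.

*Proof.* Let $|x'-x|\le2\varepsilon$ and $|y-x'|\le(2L+1)\varepsilon$. By the definition of $S_\varepsilon$,
$$
S_\varepsilon\big(s,x'+N(x)\big)\ge S\big(s,y+N(y)\big)-\frac{|x'-y+N(x)-N(y)|^2}{2\varepsilon}.
$$
The variable $N(x)-N(y)$ is conditionally centered, with conditional second moment at most $C\varepsilon^2\delta$. Hence (3.3) at $y$ gives
$$
\mathbb E_tS_\varepsilon\big(s,x'+N(x)\big)\ge S(t,y)-\frac{|x'-y|^2}{2\varepsilon}-C\langle x\rangle\delta .
$$
Taking the supremum over rational $y$ turns the first two terms on the right into $S_\varepsilon(t,x')$. The displacement $N(x)$ does not depend on $x'$. We may therefore integrate in $x'$ against $\varrho_\varepsilon(x-x')$, or against $(\varrho_\varepsilon*\varrho_\varepsilon)(x-x')$. ∎

### 4.3. Energy Estimates

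Let $\psi(x)=\langle x\rangle^{-n-5}$. Consider the dyadic grid $t_j=j\delta$, where $\delta=T2^{-k}$. Write $\mathbb E_j=\mathbb E_{t_j}$ and $\Phi_j=\Phi(t_j,\cdot)$, and set
$$
\Delta_j=\Phi_{j+1}-\Phi_j,\qquad N_{ij}(x)=\int_{t_j}^{t_{j+1}}\sigma_i(r,x)\,dW_r,\qquad q_{ij}(x)=\mathbb E_j\Phi_{j+1}\big(x+N_{ij}(x)\big)-\Phi_j(x).
$$
Let $\Delta_j^0$ denote the corresponding increment of $\Phi^0$.

**Lemma 4.4.** Let $H$ be a bounded $\mathcal F_{t_{j+1}}$-measurable field, smooth in $x$, with $|DH|\le C$ and $|D^2H|+|D^3H|\le C_\varepsilon$. Let $H'$ be a bounded $\mathcal F_{t_j}$-measurable field. Then
$$
\Big|\mathbb E\int\psi\,\big[H(x+N_{ij}(x))-H(x)\big]dx\Big|\le C\sqrt\delta\Big(\mathbb E\int\psi\,|H-H'|^2dx\Big)^{1/2}+C\delta+C_\varepsilon\delta^{3/2}.
$$

The proof is an integration by parts and is given in Appendix A.

**Lemma 4.5.** For each $\varepsilon$ and each $i$,
$$
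\limsup_{\delta\to0}\sum_j\mathbb E\int\psi\,|q_{ij}|\,dx\le C,\qquad
\limsup_{\delta\to0}\sum_j\mathbb E\int\psi\,\big(|D\Delta_j|^2+|D^2\Delta_j|^2\big)dx\le C_\varepsilon .
$$

*Proof.* We first bound $\mathcal E=\sum_j\mathbb E\int\psi\,\Delta_j^2\,dx$. Put $R_j=\Phi_{j+1}(x+N_{ij})-\Phi_j(x)$. Lemma 4.3 says that $\mathbb E_jR_j=q_{ij}\ge-C\langle x\rangle\delta$. Since $0\le\Phi\le C$,
$$
\begin{aligned}
\mathbb E_jR_j^2&=\mathbb E_j\big[\Phi_{j+1}^2(x+N_{ij})-\Phi_j^2(x)\big]-2\Phi_j\,q_{ij}\\
&\le\mathbb E_j\big[\Phi_{j+1}^2(x+N_{ij})-\Phi_{j+1}^2(x)\big]+\mathbb E_j\big[\Phi_{j+1}^2(x)-\Phi_j^2(x)\big]+C\langle x\rangle\delta .
\end{aligned}
$$
Multiply by $\psi$, integrate, take expectations and sum over $j$. The middle term telescopes. To the first term we apply Lemma 4.4 with $H=\Phi_{j+1}^2$ and $H'=\Phi_j^2$. Since $|R_j-\Delta_j|\le L|N_{ij}|$, we obtain
$$
\mathcal E\le C+C\mathcal E^{1/2}+C_\varepsilon\sqrt\delta .
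$$
Thus $\limsup_{\delta\to0}\mathcal E\le C$.

The same argument applies to $\Delta_j^0$. Since $D\Delta_j=\Delta_j^0*D\varrho_\varepsilon$ and $D^2\Delta_j=\Delta_j^0*D^2\varrho_\varepsilon$, the second assertion follows.

Next, Lemma 4.4 with $H=\Phi_{j+1}$ and $H'=\Phi_j$, together with telescoping, gives
$$
\sum_j\mathbb E\int\psi\,q_{ij}\,dx\le C+C\mathcal E^{1/2}+C_\varepsilon\sqrt\delta .
$$
The lower bound on $q_{ij}$ implies $|q_{ij}|\le q_{ij}+C\langle x\rangle\delta$. This proves the first assertion. ∎

### 4.4. Proof of Theorem 4.2

**Step 1: Combining the controls.** For $j\ge1$ define the $\mathcal F_{t_j}$-measurable weights
$$
\lambda_{ij}(x)=\frac1\delta\int_{t_{j-1}}^{t_j}\lambda_i(r,x)\,dr .
$$
Let $\lambda_i^\delta$ equal $\lambda_{ij}$ on $(t_j,t_{j+1}]$ and zero on $[0,t_1]$. These processes are uniformly bounded. For each $x$ they converge to $\lambda_i(\cdot,x)$ in $L^2(dt\otimes d\mathbb P)$. Put
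$$
\sigma^\delta=\sum_i\lambda_i^\delta\sigma_i,\qquad a^\delta=\sum_i\lambda_i^\delta\sigma_i\sigma_i^\top .
$$
By (4.1) and dominated convergence,
$$
\int_B\psi\;\mathbb E\int_0^T\big(|\sigma^\delta|^2+|a^\delta-\Gamma|\big)\,dr\,dx\longrightarrow0. \tag{4.3}
$$

Expand $\Phi_{j+1}(x+N_{ij})$ to second order at $x$, and write $\Phi_{j+1}=\Phi_j+\Delta_j$ in the derivatives. For $x\in B$ and $j\ge1$ this gives
$$
\sum_i\lambda_{ij}q_{ij}=c\,\mathbb E_j\Delta_j+\frac\delta2\,\Gamma:D^2\Phi_j+e_j^1+e_j^2+e_j^3+e_j^4,
$$
where $|e_j^4|\le C_\varepsilon\langle x\rangle^3\delta^{3/2}$ and
$$
\begin{aligned}
e_j^1&=\mathbb E_j\Big[D\Delta_j\cdot\int_{t_j}^{t_{j+1}}\sigma^\delta\,dW\Big],\\
e_j^2&=\frac12\sum_i\lambda_{ij}\,\mathbb E_j\big[D^2\Delta_j:N_{ij}N_{ij}^\top\big],\\
e_j^3&=\frac12\,D^2\Phi_j:\mathbb E_j\int_{t_j}^{t_{j+1}}(a^\delta-\Gamma)\,dr .
\end{aligned}
$$

For fixed $\varepsilon$, each sum $\sum_j\mathbb E\int_B\psi|e_j^l|\,dx$ tends to zero with $\delta$:

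- For $l=1$, use the Cauchy–Schwarz inequality, Lemma 4.5 and (4.3).
- For $l=2$, use the Cauchy–Schwarz inequality, Lemma 4.5 and $\sum_j\mathbb E\int\psi|N_{ij}|^4dx\le C\delta$.
- For $l=3$, use $|D^2\Phi|\le C_\varepsilon$ and (4.3).
- For $l=4$, the sum is at most $C_\varepsilon\sqrt\delta$.

The omitted index $j=0$ contributes $o(1)$, by continuity of $\Phi$ in $t$. The first bound in Lemma 4.5 now yields
$$
\limsup_{\delta\to0}\sum_j\mathbb E\int_B\psi\,\Big|c\,\mathbb E_j\Delta_j+\frac\delta2\,\Gamma:D^2\Phi_j\Big|\,dx\le C. \tag{4.4}
$$
The constant does not depend on $\varepsilon$.

**Step 2: Proof of (i).** Take $(c,\Gamma)=(1,0)$. Mean variation increases under refinement. Hence (4.4) gives
$$
\int_B\psi\operatorname{Var}_\pi\big(\Phi(\cdot,x)\big)\,dx\le C
$$
for every fixed dyadic partition $\pi$. Let $\varepsilon\to0$, and then refine $\pi$. By monotone convergence,
$$
\int_B\psi\operatorname{Var}\big(S(\cdot,x)\big)\,dx\le C .
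$$

Recall that $V=\langle x\rangle^p\log S$ and that $S$ is bounded away from zero. Taylor's formula for the logarithm and (2.1) give
$$
\operatorname{Var}\big(V(\cdot,x)\big)\le C\langle x\rangle^p\big(1+\operatorname{Var}(S(\cdot,x))\big).
$$
This proves the integral bound.

For almost every $x\in B$, Rao's theorem gives $V(\cdot,x)=V(0,x)+M-A$, with $M$ a martingale and $A$ predictable of integrable variation. Neither $V(\cdot,x)$ nor $M$ jumps at predictable times, so $A$ is continuous. Hence $M$ and $V(\cdot,x)$ have the same quadratic variation, which is integrable by (2.1) and Fatou's lemma. Martingale representation gives (4.2).

**Step 3: Proof of (ii).** Take $c=0$. The sums in (4.4) are Riemann sums of a continuous function of time. Therefore
$$
\int_0^T\mathbb E\int_B\psi\,|\Gamma:D^2\Phi|\,dx\,dt\le C .
$$
Apply this to a basis of $\mathbb S^n$ and let $\varepsilon\to0$. By Fatou's lemma and lower semicontinuity of the total variation, $D^2S(t,\cdot)$ is a Radon measure on $B$ for almost every $(t,\omega)$. Since $S$ is Lipschitz and bounded away from zero, the same holds for $D^2V(t,\cdot)$. ∎

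## 5. Counterexamples and Characterization

### 5.1. Failure at Every State

We say that the state coefficients are *constant* if they have the form $b(u)$, $\sigma(u)$ and $g(e,u)$.

**Theorem 5.1.** Let the state coefficients be constant and satisfy Assumption 2.1. Fix $u_0\in U$, and put $\sigma_0=\sigma(u_0)$ and $\tau(u)=\sigma(u)-\sigma_0$. Suppose that

- **(a)** $\sigma_0\sigma_0^\top\notin\operatorname{span}\{\tau(u)\tau(u)^\top:u\in U\}$;
- **(b)** there is $\zeta\in\mathbb R^n\setminus\{0\}$ with $|\tau(u)^\top\zeta|\ge|\tau(u)|$ for all $u\in U$.

Then there are a bounded running cost $f(u)$ and a bounded random terminal cost $h$ for which $V(\cdot,x)$ is not a semimartingale for any $x\in\mathbb R^n$. The cost $h$ is of class $C^{1,\alpha}$ in $x$, uniformly in $\omega$, for every $\alpha<1$.

Condition (b) is automatic when $\sigma(U)$ is finite. It suffices to choose $\zeta$ outside finitely many proper subspaces and to rescale it.

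The building block is a one-sided form of Ornstein's non-inequality. It is essentially contained in [6], and we derive it from the main theorem of that paper in Appendix B.

**Lemma 5.2.** Let $\mathcal A\subset\mathbb S^n$ be a compact, possibly empty, set of nonnegative matrices of trace one. Suppose that some $\zeta\ne0$ satisfies $\zeta^\top a\zeta>0$ for all $a\in\mathcal A$. Let $a_0\in\mathbb S^n\setminus\operatorname{span}\mathcal A$, and let $Q$ be an open unit cube of any orientation. Then, for every $N$, there is $\varphi\in C_c^\infty(Q)$ such that
$$
a:D^2\varphi\ge-1\quad\text{for all }a\in\mathcal A,\qquad\int_Q|a_0:D^2\varphi|\,dy\ge N .
$$

*Proof of Theorem 5.1.* Let $a_0=\sigma_0\sigma_0^\top$, and let $\mathcal A$ be the closure of
$$
\{\tau(u)\tau(u)^\top/|\tau(u)|^2:\ \tau(u)\ne0\}.
$$
By (a) and (b), Lemma 5.2 applies. Let $X^0=X^{0,0;u_0}$, which is a Lévy process, and write $Y=x-X^0$.

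**Step 1: Averaging.** By (a), $\sigma_0\ne0$. Choose an orthonormal basis in which some column of $\sigma_0$ has rationally independent coordinates. Let $Q$ be the unit cube of this basis. Then $\sigma_0^\top\kappa\ne0$ for every nonzero point $\kappa$ of the associated lattice.

We claim that every continuous $Q$-periodic function $H$ satisfies
$$
\lim_{r\to\infty}\ \sup_x\Big\|\int_0^TH(rY_t)\,dt-T\int_QH\,dy\Big\|_{L^2(\Omega)}=0. \tag{5.1}
$$
By uniform approximation, it suffices to take $H(y)=e^{2\pi i\kappa\cdot y}$ with $\kappa\neq0$. For this function, (5.1) follows from
$$
\big|\mathbb E\,e^{2\pi ir\kappa\cdot(Y_t-Y_s)}\big|\le\exp\big(-2\pi^2r^2|\sigma_0^\top\kappa|^2|t-s|\big).
$$

**Step 2: Construction.** Starting from $\Psi_0=0$, we define smooth functions $\Psi_k$ and positive integers $m_k$ by induction.

By Lemma 5.2 and periodic extension, there are a smooth periodic function $\varphi_k$ and a Lipschitz periodic function $\theta_k$ with the following properties. We have $|\theta_k|\le1$ and $a:D^2\varphi_k\ge-1$ for all $a\in\mathcal A$. Moreover, the function $H_k=\theta_k\,(a_0:D^2\varphi_k)$ satisfies
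$$
2^{-k-1}T\int_QH_k\,dy\ \ge\ k+\frac T2\,\|a_0:D^2\Psi_{k-1}\|_\infty. \tag{5.2}
$$
Here $\theta_k$ is an approximation of the sign of $a_0:D^2\varphi_k$.

Put $\phi_k(y)=r_k^{-2}\varphi_k(r_ky)$ and $\Psi_k=\Psi_{k-1}+2^{-k}\phi_k$. We take $r_k$ so large that the norm in (5.1), with $H=H_k$ and $r=r_k$, is at most one for all $x$, and that
$$
\|\phi_k\|_{C^{1,k/(k+1)}}\le1,\qquad\|\phi_k\|_\infty\le1/m_l\quad\text{for all }l<k .
$$
In particular $|D\Psi_k|\le1$. Since $\int\rho\,d\nu<\infty$, Itô's formula gives
$$
d\Psi_k(Y_t)=\Big(\tfrac12\,a_0:D^2\Psi_k(Y_t)+\beta_t\Big)dt+dM_t. \tag{5.3}
$$
Here $|\beta|\le C$, and the predictable quadratic variation of the martingale $M$ has density at most $C$. The constant is independent of $k$ and $x$. By (5.1)–(5.3),
$$
\int_0^T\theta_k(r_kY_{t-})\,d\Psi_k(Y_t)\ge k-\chi_k,\qquad\|\chi_k\|_{L^2}\le C. \tag{5.4}
$$

Finally, choose $m_k$ so large that the left-point Riemann sum of this integral, over $m_k$ equal steps, is within distance one of it in $L^2$. The choice is uniform in $x$, because $\theta_k$ is Lipschitz and the drift and bracket densities in (5.3) are bounded.

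The limit $\Psi=\sum_k2^{-k}\phi_k$ is bounded and belongs to $C^{1,\alpha}$ for every $\alpha<1$. It satisfies $\|\Psi-\Psi_k\|_\infty\le1/m_k$. Replacing $\Psi_k$ by $\Psi$ therefore changes the Riemann sum by at most $2$. With $t_j=jT/m_k$, (5.4) gives
$$
\sum_{j<m_k}\theta_k(r_kY_{t_j})\big(\Psi(Y_{t_{j+1}})-\Psi(Y_{t_j})\big)\longrightarrow+\infty\quad\text{in probability}.
$$
The integrals of elementary predictable processes bounded by one against a semimartingale form a set bounded in probability [14]. Hence $\Psi(x-X^0)$ is not a semimartingale for any $x$.

**Step 3: Identification of the value function.** Set $h(x)=\Psi(x-X^0_T)$ and
$$
f(u)=\tfrac12|\tau(u)|^2+|b(u)-b(u_0)|+2\int_E|g(e,u)-g(e,u_0)|\,\nu(de).
$$
Let $X=X^{t,x;u}$. By construction,
$$
\tau(u)\tau(u)^\top:D^2\Psi_k\ge-|\tau(u)|^2,\qquad|D\Psi_k|\le1 .
$$
Itô's formula therefore shows that $\Psi_k(X_s-X^0_s)+\int_t^sf(u_r)\,dr$ is a submartingale. Letting $k\to\infty$ gives $J(t,x;u)\ge\Psi(x-X_t^0)$.

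For $u\equiv u_0$, the process $X-X^0$ is constant and $f(u_0)=0$, so equality holds. Thus $V(t,x)=\Psi(x-X^0_t)$. ∎

### 5.2. The Characterization

**Definition 5.3.** A set $\Sigma\subset\mathbb R^{n\times d}$ is *available* in a control problem with state space $\mathbb R^{n'}$, $n'\ge n$, if for each $\bar\sigma\in\Sigma$ there is $u\in U$ with $\sigma(t,x,u)\equiv\binom{\bar\sigma}{0}$. No restriction is placed on the other controls, or on $b$ and $g$, beyond Assumption 2.1.

**Theorem 5.4.** For a nonempty compact set $\Sigma\subset\mathbb R^{n\times d}$, the following are equivalent.

(i) Every function $q(\sigma)=c+P:\sigma+M:\sigma\sigma^\top$ that vanishes on $\Sigma$ also vanishes at $0$. Here $c\in\mathbb R$, $P\in\mathbb R^{n\times d}$ and $M\in\mathbb S^n$.

(ii) There are $\sigma_1,\dots,\sigma_m\in\Sigma$ and real numbers $\lambda_i$ satisfying (1.2).

(iii) In every problem that satisfies Assumptions 2.1 and 2.2 and in which $\Sigma$ is available, $V(\cdot,x)$ is a semimartingale for almost every $x$.

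If these conditions fail, there is such a problem in dimension $n+d$, with one additional control, in which $V(\cdot,x)$ is a semimartingale for no $x$.

*Proof.* Both (i) and (ii) say that $(1,0,0)$ lies in the linear span of $\{(1,\sigma,\sigma\sigma^\top):\sigma\in\Sigma\}$. Theorem 4.2 shows that (ii) implies (iii).

Suppose that (i) fails, so that some $q$ vanishes on $\Sigma$ and has $c\ne0$. In dimension $n+d$, take $U=\Sigma\sqcup\{u_0\}$, $b=0$, $g=0$, and
$$
\sigma(u)=\binom u0\quad(u\in\Sigma),\qquad\sigma_0=\sigma(u_0)=\binom0{I_d}.
$$
Then $\tau(u)=\binom{u}{-I_d}$ for $u\in\Sigma$. The matrix
$$
\widehat M=\begin{pmatrix}M&-P/2\\-P^\top/2&(c/d)I_d\end{pmatrix}
$$
satisfies $\widehat M:\tau(u)\tau(u)^\top=q(u)=0$ on $\Sigma$, while $\widehat M:\sigma_0\sigma_0^\top=c\ne0$. This is condition (a) of Theorem 5.1. Since $\Sigma$ is bounded, condition (b) holds with $\zeta$ a large multiple of the last coordinate vector. Theorem 5.1 now gives the last assertion, so (iii) fails. ∎

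For $d=1$, condition (i) says that every quadric containing $\Sigma$, degenerate or not, passes through the origin. For convex $\Sigma$ and any $d$, it says that $0$ belongs to the affine hull of $\Sigma$. Indeed, a polynomial that vanishes on a convex set vanishes on its affine hull. If $0$ lies outside that hull, an affine function $q$ violates (i).

### 5.3. Consequences in a Fixed Dimension

Call given state coefficients *regular* if, for all $(f,h)$ satisfying Assumption 2.2, $V(\cdot,x)$ is a semimartingale for almost every $x$.

**Corollary 5.5.** Let the state coefficients be constant and satisfy Assumption 2.1.

(i) If $d=1$ and $\sigma(U)$ is convex, they are regular if and only if $0$ belongs to the affine hull of $\sigma(U)$.

(ii) Let $U=\{1,\dots,m\}$. For Lebesgue-almost every $(\sigma(1),\dots,\sigma(m))$, and for any $b$ and $g$, they are regular if $m\ge\frac{n(n+1)}2+nd+1$, and they are not regular if $m\le\frac{n(n+1)}2$.

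*Proof.* (i) Sufficiency follows from Theorem 4.2 and the preceding observation on convex sets. If $0$ is outside the affine hull, there is $\zeta$ with $\zeta\cdot\sigma(u)=1$ for all $u$. The scalar state $\zeta\cdot X$ then has the single volatility $1$, and Theorem 5.1 applies to it. Composing the resulting terminal cost with $x\mapsto\zeta\cdot x$ gives a counterexample in $\mathbb R^n$.

(ii) As $\sigma$ ranges over $\mathbb R^{n\times d}$, the vectors $(1,\sigma,\sigma\sigma^\top)$ span $\mathbb R\times\mathbb R^{n\times d}\times\mathbb S^n$. Linear independence is the nonvanishing of a polynomial. Hence almost every choice of $1+nd+n(n+1)/2$ such vectors is a basis, and Theorem 4.2 applies.

In the same way, if $m\le n(n+1)/2$, the $m$ matrices
$$
\sigma(1)\sigma(1)^\top,\qquad(\sigma(i)-\sigma(1))(\sigma(i)-\sigma(1))^\top\quad(2\le i\le m)
$$
are linearly independent for almost every choice. Theorem 5.1 then applies with $u_0=1$. ∎

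**Remark 5.6.** Let $n=2$ and $d=1$, and take the three volatilities
$$
\sigma_0=(1,0)^\top,\qquad\sigma_\pm=\big(-\tfrac12,\pm\tfrac{\sqrt3}2\big)^\top .
$$
Their mean is zero and the mean of $\sigma\sigma^\top$ is $I/2$. The average of the three linear operators is therefore a nondegenerate heat operator.

Nevertheless, these coefficients are not regular. The matrix $\operatorname{diag}(1,-3)$ is orthogonal to both $(\sigma_\pm-\sigma_0)(\sigma_\pm-\sigma_0)^\top$ but not to $\sigma_0\sigma_0^\top$, so Theorem 5.1 applies.

Adding the doubled volatilities $2\sigma_0$ and $2\sigma_\pm$ restores regularity. Indeed, (1.2) holds with weight $4/9$ on each original volatility and $-1/9$ on each doubled one.

**Remark 5.7.** The process $A$ in (4.2) need not be absolutely continuous. Take $n=d=1$, $U=[0,1]$, $\sigma(u)=u$, $b=g=0$, $f(u)=\frac12(1-u)^2$ and $h(x)=|\sin(x-W_T)|$. Step 3 of the proof of Theorem 5.1, applied to mollifications of $|\sin|$, gives $V(t,x)=|\sin(x-W_t)|$. The finite variation part of this process contains Brownian local time. Thus, under our assumptions, $dA$ cannot in general be replaced by the term $F\,dt$ of (1.1).

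**Remark 5.8.** Theorems 4.2 and 5.1 do not decide every case in a fixed dimension. The simplest remaining case is $n=d=1$ with exactly two volatilities, both nonzero. Jumps of infinite variation are also outside the scope of this paper.

## Appendix A. Proof of Lemma 4.4

Write $N=N_{ij}$. Since $\sigma_i$ is Lipschitz in $x$, the stochastic Fubini theorem shows that $N$ has the weak derivative $DN=\int_{t_j}^{t_{j+1}}D\sigma_i\,dW$. Both $N$ and $DN$ are conditionally centered given $\mathcal F_{t_j}$. For $q\ge2$,
$$
\mathbb E|N|^q\le C_q\langle x\rangle^q\delta^{q/2},\qquad\mathbb E|DN|^q\le C_q\delta^{q/2}.
$$
Using $|D\psi|\le C\psi/\langle x\rangle$, we get
$$
\mathbb E|\operatorname{div}(\psi N)|^2\le C\psi^2\delta,\qquad\mathbb E|\operatorname{div}(\psi NN^\top)|\le C\psi\langle x\rangle\delta. \tag{A.1}
$$
The same moment bounds show that $\psi N$ and $\psi NN^\top$ belong to $W^{1,1}(\mathbb R^n)$ almost surely.

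Taylor's formula and one integration by parts in each term give
$$
\int\psi\,[H(x+N)-H(x)]\,dx=-\int H\operatorname{div}(\psi N)\,dx-\frac12\int DH\cdot\operatorname{div}(\psi NN^\top)\,dx+\mathcal R,
$$
where $\mathbb E|\mathcal R|\le C_\varepsilon\delta^{3/2}$.

Since $\mathbb E_j\operatorname{div}(\psi N)=0$, we may replace $H$ by $H-H'$ in the expectation of the first term on the right. We then bound it by the Cauchy–Schwarz inequality and (A.1). The expectation of the second term is at most $C\delta$ in absolute value, again by (A.1). ∎

## Appendix B. Proof of Lemma 5.2

We use the following result of Kirchheim and Kristensen [6, Theorem 1.1], announced in [5].

> Let $\mathcal C$ be an open convex cone in a finite-dimensional real vector space, and let $\mathcal D$ be a balanced cone that spans the space. Let $F:\mathcal C\to\mathbb R$ be positively $1$-homogeneous, and convex on every segment of $\mathcal C$ with direction in $\mathcal D$. Then, for each $M_0\in\mathcal C\cap\mathcal D$, there is a linear function $\ell$ with $\ell(M_0)=F(M_0)$ and $F\ge\ell$ on $\mathcal C$.

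In $\mathbb S^n$, take
$$
\mathcal C=\{M:\ a:M>0\text{ for all }a\in\mathcal A\},\qquad\mathcal D=\{t\,vv^\top:\ t\in\mathbb R,\ v\in\mathbb R^n\}.
$$
The cone $\mathcal C$ is open because $\mathcal A$ is compact. It contains $I$ and the element $\zeta\zeta^\top$ of $\mathcal D$.

Call $\varphi\in C_c^\infty(Q)$ *admissible for* $M\in\mathcal C$ if $M+D^2\varphi\in\mathcal C$ everywhere. Define
$$
\mathcal B(M)=\sup\Big\{\int_Q|a_0:(M+D^2\varphi)|\,dy:\ \varphi\text{ admissible for }M\Big\}.
$$
Since $a:I=1$ on $\mathcal A$, it suffices to prove that $\mathcal B(I)=\infty$. Suppose instead that $\mathcal B(I)<\infty$.

**Finiteness.** Given $M\in\mathcal C$, write $I=\theta M+M'$ with $\theta>0$ small and $M'\in\mathcal C$. If $\varphi$ is admissible for $M$, then $\theta\varphi$ is admissible for $I$. Hence
$$
\theta\,\mathcal B(M)\le\mathcal B(I)+|a_0:M'|<\infty .
$$
By its definition, $\mathcal B$ is also positively $1$-homogeneous.

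**Concavity in the directions of $\mathcal D$.** Let $M=\theta M_1+(1-\theta)M_2$, where $0<\theta<1$, $M_1,M_2\in\mathcal C$ and $M_1-M_2=t\,vv^\top\neq0$. Fix a small $\gamma>0$.

Choose a smooth $1$-periodic function $w$ with $-\theta\le w''\le1-\theta$, such that $w''=1-\theta$ on an interval of length $\theta-\gamma$ and $w''=-\theta$ on an interval of length $1-\theta-\gamma$. Choose $\chi\in C_c^\infty(Q;[0,1])$ equal to one on a cube of volume at least $1-\gamma$. Put
$$
\varphi(y)=t\,r^{-2}\chi(y)\,w(r\,v\cdot y).
$$
The matrix $M+D^2\varphi$ lies within $O(1/r)$ of the segment $[M_2,M_1]$. Thus $\varphi$ is admissible for $M$ when $r$ is large. For large $r$, this matrix also equals $M_1$ and $M_2$ on open sets of measure at least $\theta-3\gamma$ and $1-\theta-3\gamma$, respectively.

Fill each of these two sets, up to measure $\gamma$, with finitely many disjoint cubes $y_0+sQ$. On each cube add $s^2\varphi_i((y-y_0)/s)$ to $\varphi$, where $\varphi_i$ is admissible for the corresponding $M_i$. The sum is admissible for $M$. Taking the supremum over $\varphi_1,\varphi_2$ and letting $\gamma\to0$, we obtain
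$$
\mathcal B(M)\ge\theta\,\mathcal B(M_1)+(1-\theta)\,\mathcal B(M_2).
$$

**Conclusion.** Apply the quoted theorem to $F=-\mathcal B$ at $M_0=\zeta\zeta^\top$. It gives a linear function $\ell$ with
$$
|a_0:M|\le\mathcal B(M)\le-\ell(M)\qquad\text{for all }M\in\mathcal C .
$$
Since $a_0\notin\operatorname{span}\mathcal A$, there is $M_*\in\mathbb S^n$ orthogonal to $\mathcal A$ with $a_0:M_*=1$. The whole line $I+\mathbb RM_*$ lies in $\mathcal C$. Adding the last inequality at $I+tM_*$ and at $I-tM_*$ gives $2|t|\le-2\ell(I)$ for every real $t$, which is impossible. ∎

## References

[1] G. Barles, R. Buckdahn and E. Pardoux, *Backward stochastic differential equations and integral-partial differential equations*, Stochastics Stochastics Rep. 60 (1997), 57–83.

[2] E. Çinlar, J. Jacod, P. Protter and M. J. Sharpe, *Semimartingales and Markov processes*, Z. Wahrsch. Verw. Gebiete 54 (1980), 161–219.

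[3] S. Conti, D. Faraco, F. Maggi and S. Müller, *Rank-one convex functions on $2\times2$ symmetric matrices and laminates on rank-three lines*, Calc. Var. Partial Differential Equations 24 (2005), 479–493.

[4] H. Ishii, *On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions*, Funkcial. Ekvac. 38 (1995), 101–120.

[5] B. Kirchheim and J. Kristensen, *Automatic convexity of rank-1 convex functions*, C. R. Math. Acad. Sci. Paris 349 (2011), 407–409.

[6] B. Kirchheim and J. Kristensen, *On rank one convex functions that are homogeneous of degree one*, Arch. Ration. Mech. Anal. 221 (2016), 527–558.

[7] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[8] Y. Li, S. Tang and Y. Ye, *Uniform spatial Schauder estimates for general backward stochastic partial differential equations with random coefficients*, arXiv:2611.22285, 2026.

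[9] D. Liang and Q. Meng, *Viscosity solutions of stochastic Hamilton–Jacobi–Bellman equations with jumps*, arXiv:2605.20593, 2026.

[10] M. Mania and R. Tevzadze, *Backward stochastic PDE and imperfect hedging*, Int. J. Theor. Appl. Finance 6 (2003), 663–692.

[11] Q. Meng, Y. Dong, Y. Shen and S. Tang, *Optimal controls of stochastic differential equations with jumps and random coefficients: stochastic Hamilton–Jacobi–Bellman equations with jumps*, Appl. Math. Optim. 87 (2023); arXiv:2011.04211.

[12] D. Ornstein, *A non-inequality for differential operators in the $L_1$ norm*, Arch. Ration. Mech. Anal. 11 (1962), 40–49.

[13] S. Peng, *Stochastic Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. 30 (1992), 284–304.

[14] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed., Springer, 2005.

[15] J. Qiu, *Weak solution for a class of fully nonlinear stochastic Hamilton–Jacobi–Bellman equations*, Stochastic Process. Appl. 127 (2017), 1926–1959.

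[16] J. Qiu, *Viscosity solutions of stochastic Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. 56 (2018), 3708–3730.

[17] J. Qiu, *Existence and uniqueness of viscosity solutions for stochastic Hamilton–Jacobi–Bellman equations*, arXiv:2610.10806, 2026.

[18] S. Tang, *Dynamic programming for general linear quadratic optimal stochastic control with random coefficients*, SIAM J. Control Optim. 53 (2015), 1082–1106.

[19] F. Zhang, Y. Dong and Q. Meng, *Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients*, SIAM J. Control Optim. 58 (2020), 393–424.
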